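# Complexity of Decentralized Optimization with Mixed Affine Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits decentralized minimization of smooth strongly convex functions under coupled, local and shared variable affine constraints. Yarmoshik et al. (2026) gave the optimal numbers of gradient calls, matrix products and communication rounds for this problem. We give a short, self-contained proof of their theorem, including the lower bounds. One block elimination replaces all of the spectral estimates. A direct contraction estimate for the classical method of multipliers replaces the convergence theory of accelerated primal-dual methods, and no logarithmic factor is lost. All lower bounds come from one chain problem with an explicit solution.

## 1. Introduction

We study the problem

$$
\min_{x_1,\dots,x_n,\tilde x}\ \sum_{i=1}^n f_i(x_i,\tilde x)\quad\text{s.t.}\quad \sum_{i=1}^n(A_ix_i-b_i)=0,\quad C_ix_i=c_i,\quad \widetilde C_i\tilde x=\tilde c_i, \tag{P}
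$$

where $x_i\in\mathbb R^{d_i}$, $\tilde x\in\mathbb R^{\tilde d}$ and $b_i\in\mathbb R^m$. The data with index $i$ are known only to node $i$ of a connected network, and messages travel only along edges. There are three kinds of constraints.

**Coupled Constraints.** The equation $\sum_i(A_ix_i-b_i)=0$ involves the private variables of all nodes.

**Local Constraints.** The equation $C_ix_i=c_i$ involves node $i$ alone.

**Shared Variable Constraints.** The equations $\widetilde C_i\tilde x=\tilde c_i$ restrict one common variable, but each is visible to a single node.

The main theorem of Yarmoshik et al. (2026) is their Theorem 4.6, with the special cases in their Theorems 4.1 and 4.5. It states that for smooth strongly convex $f_i$ the complexities in Table 1 are attainable and optimal. Our goal is to prove this from first principles.

| Problem | Grad. | Mat. $A$ | Mat. $C$ | Mat. $\widetilde C$ | Comm. |
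|---|---|---|---|---|---|
| Shared variable (no $x_i$) | $1$ | – | – | $\sqrt{\hat\kappa_{\widetilde C^\top}}$ | $\sqrt{\hat\kappa_{\widetilde C^\top}\kappa_W}$ |
| Coupled and local (no $\tilde x$) | $1$ | $\sqrt{\tilde\kappa_{AC}}$ | $\sqrt{\tilde\kappa_{AC}\kappa_C}$ | – | $\sqrt{\tilde\kappa_{AC}\kappa_W}$ |
| Mixed | $1$ | $\sqrt{\tilde\kappa_{AC}}$ | $\sqrt{\tilde\kappa_{AC}\kappa_C}$ | $\sqrt{\hat\kappa_{\widetilde C^\top}}$ | $\big(\sqrt{\tilde\kappa_{AC}}+\sqrt{\hat\kappa_{\widetilde C^\top}}\big)\sqrt{\kappa_W}$ |
| Mixed, equal $\widetilde C_i$ | $1$ | $\sqrt{\tilde\kappa_{AC}}$ | $\sqrt{\tilde\kappa_{AC}\kappa_C}$ | $\sqrt{\kappa_{\widetilde C}}$ | $\sqrt{\tilde\kappa_{AC}\kappa_W}$ |

*Table 1. Oracle complexities of (P), with the common factor $\sqrt{\kappa_f}\log(1/\varepsilon)$ left out. The condition numbers are defined in Section 3.*

**Related Work.**

**Consensus constraints.** Scaman et al. (2017) used Chebyshev polynomials of the gossip matrix for upper bounds. For lower bounds they split the worst-case function of Nesterov (2004) between the two ends of a path; see also Kovalev et al. (2021). We use the same polynomials and the same kind of splitting.

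**Coupled and mixed constraints.** Our slack variable and quadratic penalty are those of Yarmoshik et al. (2024b). The order in which we nest Chebyshev polynomials is that of Yarmoshik et al. (2026). The idea of placing a second path inside each node is due to Yarmoshik et al. (2024a; 2026). Equal matrices $\widetilde C_i$ were treated by Rogozin et al. (2022). Obzherin et al. (2026) extend (P) by letting $\tilde x$ enter the coupled constraint.

**General affine constraints.** The optimal methods for coupled and mixed constraints cited above all rely on the Lyapunov analysis of the accelerated primal-dual method APAPC (Kovalev et al., 2020; Salim et al., 2022). Li & Grigas (2026) and Chen & Wei (2026) analyze other accelerated primal-dual schemes. We use the method of multipliers (Hestenes, 1969; Powell, 1969) with Nesterov's method as the inner solver. This combination is well known: see Lan & Monteiro (2016), Burns & Liang (2026) and Sujanani et al. (2026). For consensus problems, Arjevani et al. (2020) used an accelerated version of it to reach the optimal rate up to logarithmic factors.

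**Our Contributions.** The rates in Table 1 are due to Yarmoshik et al. (2026). We simplify each of the three parts of their proof.

- *Convergence.* The original proof imports the APAPC theorem. We compare each inner iterate with one explicit point, and a single chain of inequalities shows that the primal-dual error halves (Theorem 2.3).
- *Conditioning.* The original proof uses three spectral lemmas. The main one needs two orthogonal decompositions, tuned scalings and a case distinction. We use one matrix identity for all cases (Lemma 4.1).
- *Lower bounds.* The original instances are analyzed through their dual problems, and another function is added for the gradient bound. We solve one primal problem in closed form and use one counting argument for all five oracles (Theorem 4.4).

**Notation.** Bold letters denote stacked objects, such as $\mathbf x=\operatorname{col}(x_1,\dots,x_n)$, $\mathbf A=\operatorname{diag}(A_1,\dots,A_n)$ and $\mathbf A'=(A_1\ \cdots\ A_n)$. For a matrix $B$ we write $\|B\|$ for its spectral norm, $B^\dagger$ for its pseudoinverse and $\sigma_{\min^+}(B)$ for its least nonzero singular value. Thus $\sigma_{\min^+}(B)\ge s$ exactly when every $v\in\operatorname{Im}B$ has a preimage of norm at most $\|v\|/s$. We put $\kappa_B=\|B\|^2/\sigma_{\min^+}^2(B)$.

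The orthogonal projector onto a subspace $\mathcal S$ is $\mathbf P_{\mathcal S}$. The subspace $\mathcal L$ consists of stacked vectors with $n$ equal blocks, so $\mathcal L^\perp$ consists of those whose blocks sum to zero. Our upper bound proofs also apply in Hilbert spaces whenever the condition numbers are finite.

**Paper Organization.** Section 2 treats general affine constraints. Section 3 recalls the decentralized setting. Section 4 builds the method and states the upper and lower bounds, and Section 5 concludes. The proofs are in Appendices A–D.

## 2. Optimization with Affine Constraints

We will reduce (P) to a problem of the form

$$
\min_{z\in\mathcal Z}\ G(z)\quad\text{s.t.}\quad Kz=v, \tag{1}
$$

where $\mathcal Z$ is a Euclidean space and $v\in\operatorname{Im}K$. Its solution is denoted by $z^*$.

### 2.1. Assumptions on the Objective Function

**Assumption 2.1.** The function $G$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu\le L$. That is, for all $z,h\in\mathcal Z$,

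$$
\tfrac\mu2\|h\|^2\le G(z+h)-G(z)-\langle\nabla G(z),h\rangle\le\tfrac L2\|h\|^2 .
$$

### 2.2. Method of Multipliers

Let $\varphi$ be convex and $\Lambda$-smooth. We use the following standard form of Nesterov's method. Start from $w_0=\overline w_0=z$, put $\theta_t=2/(t+1)$, and for $t=1,\dots,N$ compute

$$
\underline w_t=(1-\theta_t)\overline w_{t-1}+\theta_tw_{t-1},\qquad
w_t=w_{t-1}-\tfrac{t}{2\Lambda}\nabla\varphi(\underline w_t),\qquad
\overline w_t=(1-\theta_t)\overline w_{t-1}+\theta_tw_t .
$$

Write $\mathrm{AGD}_N(\varphi,z)=\overline w_N$. The classical guarantee holds against every point $u$, whether or not $u$ is a minimizer.

**Lemma 2.2** (classical, see Lan (2020); Appendix A.1). *For every $u$,*

$$
\varphi(\mathrm{AGD}_N(\varphi,z))\le\varphi(u)+\frac{2\Lambda}{N^2}\|z-u\|^2 .
$$

> **Algorithm 1. Method of multipliers**
>
> Set $z^0=0$, $\lambda^0=0$, $\Lambda=13L$ and $N=\lceil15\sqrt{L/\mu}\,\rceil$. For $k=0,1,2,\dots$:
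>
> 1. $\varphi_k(z):=G(z)+\frac{3L}{2}\|Kz-v+\lambda^k\|^2$
> 2. $z^{k+1}:=\mathrm{AGD}_N(\varphi_k,z^k)$
> 3. $\lambda^{k+1}:=\lambda^k+Kz^{k+1}-v$

**Theorem 2.3** (Appendix A.2). *Let Assumption 2.1 hold, and let the nonzero singular values of $K$ lie in $[1,2]$. Then Algorithm 1 satisfies*

$$
\|z^k-z^*\|^2\le2^{-k}\Big(\|z^*\|^2+\frac{\|\nabla G(z^*)\|^2}{3L\mu}\Big).
$$

### 2.3. Chebyshev Acceleration

Call a symmetric matrix *normalized* if its spectrum lies in $\{0\}\cup[1,2]$.

**Lemma 2.4** (classical; Appendix A.3). *For $0<\alpha\le\beta$ there is a polynomial $p$ of degree at most $\lceil\sqrt{\beta/\alpha}\,\rceil$ with $p(0)=0$ and $p([\alpha,\beta])\subseteq[1,2]$.*

Let $Bz=b$ be a consistent system, and let $[\alpha,\beta]$ contain the nonzero spectrum of $B^\top B$. Write $p(t)=t\,p_1(t)$ and define

$$
B^\circ=p(B^\top B),\qquad b^\circ=p_1(B^\top B)B^\top b .
$$

Then $B^\circ$ is normalized, $\ker B^\circ=\ker B$, and $b^\circ=B^\circ z_0$ whenever $Bz_0=b$. Hence $B^\circ z=b^\circ$ has the same solutions as $Bz=b$. By Horner's rule, computing $B^\circ z$ or $b^\circ$ takes $O(\sqrt{\beta/\alpha})$ products with $B$ and $B^\top$.

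## 3. Existing Framework for Decentralized Optimization with Affine Constraints

The setting in this section follows Yarmoshik et al. (2024a; 2024b; 2026).

### 3.1. Notation and Assumptions

**Assumption 3.1.** Problem (P) is feasible. Every $f_i$ is $\mu_f$-strongly convex and $L_f$-smooth, with $\mu_f>0$.

**Assumption 3.2.** A symmetric positive semidefinite gossip matrix $W\in\mathbb R^{n\times n}$ is given. Its kernel is spanned by the all-ones vector, and its off-diagonal entries vanish outside the edges of the network.

Put $\kappa_f=L_f/\mu_f$ and $\kappa_W=\lambda_{\max}(W)/\lambda_{\min^+}(W)$. As usual for gossip matrices, the latter ratio is not squared. Applying Lemma 2.4 to the spectrum of $W$ gives a normalized matrix $\mathbf W^\circ=p(W)\otimes I$ with kernel $\mathcal L$. A product with $\mathbf W^\circ$ costs $O(\sqrt{\kappa_W})$ communication rounds.

### 3.2. Condition Numbers

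**Definition 3.3.** Let $\kappa_C=\kappa_{\mathbf C}$, $\kappa_{\widetilde C}=\kappa_{\widetilde{\mathbf C}}$, and

$$
\tilde\kappa_{AC}=\frac{\|\mathbf A\|^2}{\frac1n\sigma^2_{\min^+}(\mathbf A'\mathbf P_{\ker\mathbf C})},\qquad
\hat\kappa_{\widetilde C^\top}=\frac{\|\widetilde{\mathbf C}\|^2}{\lambda_{\min^+}\big(\frac1n\sum_i\widetilde C_i^\top\widetilde C_i\big)} .
$$

A condition number is set to $1$ if the matrix in its denominator is zero.

All these numbers are at least $1$. Their numerators and denominators, like those of $\kappa_f$ and $\kappa_W$, are available to the method as parameters.

### 3.3. First-Order Decentralized Algorithms

**Definition 3.4.** Node $i$ stores vectors of five types: values of $x_i$, values of its copy $\tilde x_i$ of $\tilde x$, and residuals of the three constraints. It starts with zero vectors and with $b_i,c_i,\tilde c_i$. Linear combinations within a type are free. In each round, all nodes apply one of the following oracles to any vectors stored before that round:

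1. the gradient $\nabla f_i$ or the conjugate gradient $\nabla f_i^*$;
2. multiplication by $A_i$ or $A_i^\top$;
3. multiplication by $C_i$ or $C_i^\top$;
4. multiplication by $\widetilde C_i$ or $\widetilde C_i^\top$;
5. transmission of values of $\tilde x_i$ and of coupled residuals to neighbours.

The output $\mathbf u=(\mathbf x,\tilde{\mathbf x})$ consists of stored vectors.

Let $F(\mathbf u)=\sum_if_i(x_i,\tilde x_i)$, and let $\mathbf u^*$ be the solution of (P) with $\tilde x^*$ copied to every node. We call $\mathbf u$ an *$\varepsilon$-solution* if $\|\mathbf u-\mathbf u^*\|^2\le\varepsilon$. The initial error is measured by

$$
R^2=\|\mathbf u^*\|^2+\frac{\|\mathbf A\mathbf x^*-\mathbf b\|^2}{\|\mathbf A\|^2}+\frac{\|\nabla F(\mathbf u^*)\|^2}{L_f\mu_f}. \tag{2}
$$

If $\mathbf A=0$, the coupled constraint is void; we then set $\mathbf b=0$ and drop the middle term.

## 4. Optimal Algorithms for Smooth Strongly Convex Problems

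Every constraint matrix we need is covered by the following lemma. Reducing a block system to the kernels of its off-diagonal blocks is a familiar idea in saddle point theory (Brezzi, 1974; Krendl et al., 2012).

**Lemma 4.1** (Appendix B). *Let $\|M\|\le1$, and let $U$ and $V$ be normalized. Suppose that every nonzero singular value of $\mathbf P_{\ker V}M\mathbf P_{\ker U}$ is at least $s$, where $0<s\le1$. Then the nonzero singular values of*

$$
B=\begin{pmatrix}M&V\\U&0\end{pmatrix}
$$

*lie in $[s/4,\,3]$.*

To build the method, we first rescale the constraints so that each of $\mathbf A$ and $\widetilde{\mathbf C}$ has norm $1$ or is zero. This changes neither the condition numbers nor $R$.

### 4.1. Shared Variable Constraints

In terms of the copies $\tilde x_i$, these constraints read

$$
\widetilde{\mathbf B}\tilde{\mathbf x}=\begin{pmatrix}\tilde{\mathbf c}\\0\end{pmatrix},\qquad
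\widetilde{\mathbf B}=\begin{pmatrix}\widetilde{\mathbf C}\\\mathbf W^\circ\end{pmatrix}. \tag{3}
$$

The map $\xi\mapsto\tilde{\mathbf x}=n^{-1/2}\operatorname{col}(\xi,\dots,\xi)$ is an isometry onto $\mathcal L$, and $\|\widetilde{\mathbf C}\tilde{\mathbf x}\|^2=\langle\xi,\frac1n\sum_i\widetilde C_i^\top\widetilde C_i\,\xi\rangle$. So Lemma 4.1 applies with

$$
M=\widetilde{\mathbf C},\qquad U=\mathbf W^\circ,\qquad V=0,\qquad s^2=1/\hat\kappa_{\widetilde C^\top}.
$$

It gives $\kappa_{\widetilde{\mathbf B}}\le144\,\hat\kappa_{\widetilde C^\top}$.

### 4.2. Coupled and Local Constraints

The coupled constraint says that $\mathbf A\mathbf x-\mathbf b\in\mathcal L^\perp=\operatorname{Im}\mathbf W^\circ$. Thus $\mathbf x$ satisfies the coupled and local constraints exactly when there is $\mathbf y\in\mathcal L^\perp$, necessarily unique, with

$$
\mathbf B\begin{pmatrix}\mathbf x\\\mathbf y\end{pmatrix}=\begin{pmatrix}\mathbf b\\\mathbf c^\circ\end{pmatrix},\qquad
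\mathbf B=\begin{pmatrix}\mathbf A&\mathbf W^\circ\\\mathbf C^\circ&0\end{pmatrix}. \tag{4}
$$

Since $\|\mathbf P_{\mathcal L}\mathbf A\mathbf x\|^2=\frac1n\|\mathbf A'\mathbf x\|^2$ for all $\mathbf x$, Lemma 4.1 applies with

$$
M=\mathbf A,\qquad U=\mathbf C^\circ,\qquad V=\mathbf W^\circ,\qquad s^2=1/\tilde\kappa_{AC}.
$$

It gives $\kappa_{\mathbf B}\le144\,\tilde\kappa_{AC}$.

### 4.3. Mixed Constraints

Let $\mathcal Z$ be the space of triples $\mathbf z=(\mathbf x,\mathbf y,\tilde{\mathbf x})$ with $\mathbf y\in\mathcal L^\perp$. Normalize (4) and (3) as in Section 2.3. Put $\mathbf K=\operatorname{diag}(\mathbf B^\circ,\widetilde{\mathbf B}^\circ)$, and let $\mathbf v$ collect the two normalized right-hand sides. Then (P) is equivalent to

$$
\min_{\mathbf z\in\mathcal Z}\ G(\mathbf z):=F(\mathbf x,\tilde{\mathbf x})+\frac{\mu_f}2\|\mathbf A\mathbf x+\mathbf W^\circ\mathbf y-\mathbf b\|^2\quad\text{s.t.}\quad\mathbf K\mathbf z=\mathbf v, \tag{5}
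$$

because the penalty vanishes on the feasible set. For the last row of Table 1, each node replaces $(\widetilde C_i,\tilde c_i)$ by $(\widetilde C_i^\circ,\tilde c_i^\circ)$ before this construction begins.

**Theorem 4.2** (Yarmoshik et al. (2026); **new proof**, Appendix C). *Let Assumptions 3.1 and 3.2 hold, and let $0<\varepsilon\le R^2/2$. Algorithm 1 applied to (5) is a first-order decentralized algorithm. It finds an $\varepsilon$-solution of (P) with*

$$
O\big(\chi\sqrt{\kappa_f}\,\log(R^2/\varepsilon)\big)
$$

*calls to each oracle, where $\chi$ is the corresponding entry of Table 1. The implied constant is absolute.*

**Remark 4.3.** Yarmoshik et al. (2026) state the theorem with APAPC as the solver. On problem (1), APAPC needs $O\big((\sqrt{\kappa_KL/\mu}+\kappa_K)\log(1/\varepsilon)\big)$ iterations, each with one gradient and one product with $K$ and $K^\top$ (Salim et al., 2022, Proposition 1). Since $\kappa_{\mathbf K}\le4$, the count in Appendix C gives that version too. Our proof of Theorem 4.2 does not use this result.

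**Theorem 4.4** (optimality, Yarmoshik et al. (2026); **new proof**, Appendix D). *Fix numbers $\kappa_f\ge4$, $\ \kappa_W,\kappa_C\ge3$ and $\tilde\kappa_{AC},\hat\kappa_{\widetilde C^\top},\kappa_{\widetilde C}\ge9$. For each row of Table 1 there is an instance over $\ell_2$, with condition numbers at most these and with $R\le3$, that has the following property. For $0<\varepsilon\le e^{-8}$, every first-order decentralized algorithm that outputs an $\varepsilon$-solution makes*

$$
\Omega\big(\chi\sqrt{\kappa_f}\,\log(1/\varepsilon)\big)
$$

*calls to each oracle, where $\chi$ is the corresponding entry of that row. The implied constant is absolute.*

The original instances also live in $\ell_2$ and also need the network and constraint condition numbers to exceed absolute constants. The threshold $4$ for $\kappa_f$ can be replaced by any constant larger than $1$, at the cost of changing the other constants.

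## 5. Conclusion

The complexities in Table 1 follow from elementary facts. After normalization, the gossip matrix and the local constraints can be eliminated by triangular transformations of bounded norm. The block that remains defines $\tilde\kappa_{AC}$ or $\hat\kappa_{\widetilde C^\top}$. A second normalization leaves a problem on which the method of multipliers halves its error every $O(\sqrt{\kappa_f})$ gradient steps. In the lower bounds, the same products appear as the length of a chain times the cost of crossing one link.

We have not treated the nonsmooth and non-strongly convex extensions of Yarmoshik et al. (2026).

## Appendix A. Proofs for Section 2

### A.1. Proof of Lemma 2.2

Let $\ell\le\varphi$ be the affine function tangent to $\varphi$ at $\underline w_t$, and put $\tau_t=\frac{2\Lambda}{t(t+1)}$. Then

$$
\overline w_t-\underline w_t=\theta_t(w_t-w_{t-1}),\qquad \tfrac12\Lambda\theta_t^2\le\tau_t,\qquad \theta_t\nabla\ell=2\tau_t(w_{t-1}-w_t).
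$$

By smoothness,

$$
\begin{aligned}
\varphi(\overline w_t)&\le\ell(\overline w_t)+\tau_t\|w_t-w_{t-1}\|^2\\
&=(1-\theta_t)\ell(\overline w_{t-1})+\theta_t\ell(u)+2\tau_t\langle w_{t-1}-w_t,w_t-u\rangle+\tau_t\|w_t-w_{t-1}\|^2\\
&\le(1-\theta_t)\varphi(\overline w_{t-1})+\theta_t\varphi(u)+\tau_t\big(\|w_{t-1}-u\|^2-\|w_t-u\|^2\big).
\end{aligned}
$$

Subtract $\varphi(u)$, multiply by $t(t+1)$ and sum over $t$. Since $t(t+1)(1-\theta_t)=(t-1)t$, the sum telescopes to

$$
N(N+1)\big(\varphi(\overline w_N)-\varphi(u)\big)\le2\Lambda\|z-u\|^2.\qquad\blacksquare
$$

### A.2. Proof of Theorem 2.3

By optimality, $\nabla G(z^*)=-3LK^\top\lambda^*$ for some $\lambda^*\in\operatorname{Im}K$. The errors $e^k=\lambda^k-\lambda^*$ lie in $\operatorname{Im}K$ and satisfy $e^{k+1}=e^k+K(z^{k+1}-z^*)$.

The function $\varphi_k$ is convex and $13L$-smooth, and $2\Lambda/N^2\le\mu/8$. Expanding the square shows that $\varphi_k$ differs by a constant from

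$$
\psi(z)=\big[G(z)-G(z^*)-\langle\nabla G(z^*),z-z^*\rangle\big]+\tfrac{3L}2\|K(z-z^*)+e^k\|^2 .
$$

Take $u=z^*-K^\dagger e^k$. The last term of $\psi$ vanishes at $u$, and $\|u-z^*\|\le\|e^k\|$. Assumption 2.1 and Lemma 2.2 give

$$
\begin{aligned}
\tfrac\mu2\|z^{k+1}-z^*\|^2+\tfrac{3L}2\|e^{k+1}\|^2
&\le\psi(z^{k+1})\le\psi(u)+\tfrac\mu8\|z^k-u\|^2\\
&\le\tfrac L2\|e^k\|^2+\tfrac\mu4\|z^k-z^*\|^2+\tfrac\mu4\|e^k\|^2\\
&\le\tfrac12\Big(\tfrac\mu2\|z^k-z^*\|^2+\tfrac{3L}2\|e^k\|^2\Big).
\end{aligned}
$$

Iterate this inequality, and use $z^0=0$ and $\|e^0\|=\|\lambda^*\|\le\|K^\top\lambda^*\|=\|\nabla G(z^*)\|/(3L)$. ∎

### A.3. Proof of Lemma 2.4

If $\alpha=\beta$, take $p(t)=t/\alpha$. Otherwise let $j=\lceil\sqrt{\beta/\alpha}\,\rceil$ and $\xi(t)=(\beta+\alpha-2t)/(\beta-\alpha)$.

The Chebyshev polynomial $T_j$ satisfies $|T_j|\le1$ on $[-1,1]=\xi([\alpha,\beta])$. It is convex on $[1,\infty)$, with $T_j(1)=1$ and $T_j'(1)=j^2$. Hence $T_j(\xi(0))\ge1+2j^2\alpha/(\beta-\alpha)\ge3$, and we may take

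$$
p(t)=\frac32\Big(1-\frac{T_j(\xi(t))}{T_j(\xi(0))}\Big).\qquad\blacksquare
$$

## Appendix B. Proof of Lemma 4.1

We have $\|B\|\le\|M\|+\max(\|U\|,\|V\|)\le3$. Put $P=\mathbf P_{\ker U}=I-U^\dagger U$ and $\Pi=\mathbf P_{\ker V}=I-VV^\dagger$. Then

$$
\underbrace{\begin{pmatrix}I&-MU^\dagger\\0&I\end{pmatrix}}_{S}
\begin{pmatrix}M&V\\U&0\end{pmatrix}
\underbrace{\begin{pmatrix}I&0\\-V^\dagger MP&I\end{pmatrix}}_{T}
=\begin{pmatrix}\Pi MP&V\\U&0\end{pmatrix}=:B_0 .
$$

The matrices $S$ and $T$ are invertible. Their norms are at most $2$, because $M$, $U^\dagger$ and $V^\dagger$ have norm at most $1$.

The matrix $B_0$ is an orthogonal direct sum of a zero map and three others: $\Pi MP\colon\ker U\to\ker V$, the map $U$ on $\operatorname{Im}U$, and the map $V$ on $\operatorname{Im}V$. So its nonzero singular values are at least $s$.

If $v\in\operatorname{Im}B$, then $Sv\in\operatorname{Im}B_0$. Therefore $z=TB_0^\dagger Sv$ solves $Bz=v$, and $\|z\|\le4\|v\|/s$. ∎

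## Appendix C. Proof of the Upper Bounds (Theorem 4.2)

**The objective.** Take $h=(h_x,h_y,h_{\tilde x})\in\mathcal Z$ and put $g=\mathbf Ah_x+\mathbf W^\circ h_y$. Since $h_y\in\mathcal L^\perp$, we have $\|h_y\|^2\le\|\mathbf W^\circ h_y\|^2\le2\|g\|^2+2\|h_x\|^2$. Also $\|g\|\le\|h_x\|+2\|h_y\|$. Hence

$$
\tfrac13\|h\|^2\le\|h_x\|^2+\|h_{\tilde x}\|^2+\|g\|^2\le6\|h\|^2 .
$$

So the objective of (5) satisfies Assumption 2.1 on $\mathcal Z$ with $\mu=\mu_f/3$ and $L=6L_f$.

**The number of steps.** The $\mathbf y$-components of $\nabla G(\mathbf z)$, $\mathbf K\mathbf z$ and $\mathbf v$ lie in $\operatorname{Im}\mathbf W^\circ=\mathcal L^\perp$. Thus $\mathbf K$ is a normalized operator on $\mathcal Z$, and Algorithm 1 stays in $\mathcal Z$ without any projection.

At the solution, $\|\mathbf y^*\|\le\|\mathbf A\mathbf x^*-\mathbf b\|$ and $\|\nabla G(\mathbf z^*)\|=\|\nabla F(\mathbf u^*)\|$. Theorem 2.3 therefore gives $\|\mathbf z^k-\mathbf z^*\|^2\le2^{-k}R^2$. An $\varepsilon$-solution is reached after $O(\sqrt{\kappa_f}\log(R^2/\varepsilon))$ evaluations of $\nabla G$ and products with $\mathbf K$.

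**The cost of a step.** By Sections 2.3, 4.1 and 4.2:

- An evaluation of $\nabla G$ takes one gradient round and $O(1)$ products with $\mathbf A$, $\mathbf A^\top$ and $\mathbf W^\circ$.
- A product with $\mathbf B^\circ$ takes $O(\sqrt{\tilde\kappa_{AC}})$ products with $\mathbf A$, $\mathbf A^\top$, $\mathbf C^\circ$ and $\mathbf W^\circ$.
- A product with $\widetilde{\mathbf B}^\circ$ takes $O\big(\sqrt{\hat\kappa_{\widetilde C^\top}}\big)$ products with $\widetilde{\mathbf C}$, $\widetilde{\mathbf C}^\top$ and $\mathbf W^\circ$.

In turn, a product with $\mathbf C^\circ$ takes $O(\sqrt{\kappa_C})$ products with $\mathbf C$ and $\mathbf C^\top$, and a product with $\mathbf W^\circ$ takes $O(\sqrt{\kappa_W})$ communication rounds. The vector $\mathbf v$ is computed once, at the same order of cost as a product with $\mathbf K$.

All these operations are allowed by Definition 3.4, and multiplying the counts gives the third row of Table 1. Deleting the absent variables gives the first two rows.

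**Equal matrices $\widetilde C_i$.** After the replacement in Section 4.3, all nodes hold the same normalized matrix, so the new problem has $\hat\kappa_{\widetilde C^\top}\le4$. A product with that matrix takes $O(\sqrt{\kappa_{\widetilde C}})$ products with the original matrix and its transpose. The fourth row now follows from the third. ∎

## Appendix D. Proof of the Lower Bounds (Theorem 4.4)

### D.1. Example function

Fix $\sigma\in(0,1]$, and put $Q=\operatorname{diag}(1,\kappa_f)$ and $a_\pm=(1,\pm\sigma)$. For a square-summable sequence of *blocks* $w_1,w_2,\dots\in\mathbb R^2$, consider

$$
\min_w\ h(w):=\frac12\sum_{k\ge1}\langle w_k,Qw_k\rangle\quad\text{s.t.}\quad Ew=e_1,\qquad
(Ew)_k:=\langle a_+,w_k\rangle-\langle a_-,w_{k-1}\rangle, \tag{6}
$$

where $w_0=0$ and $e_1$ is the first coordinate vector. We call the $k$-th equation *row $k$*.

We have $(E^\top\lambda)_k=\big(\lambda_k-\lambda_{k+1},\ \sigma(\lambda_k+\lambda_{k+1})\big)$. The parallelogram identity gives

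$$
2\sigma^2\|\lambda\|^2\le\|E^\top\lambda\|^2\le4\|\lambda\|^2. \tag{7}
$$

The solution of (6) is

$$
w_k^*=\frac{q^{k-1}}{\sqrt{\kappa_f}+\sigma}\,\big(\sqrt{\kappa_f},\,1\big),\qquad q=\frac{\sqrt{\kappa_f}-\sigma}{\sqrt{\kappa_f}+\sigma}. \tag{8}
$$

Indeed, $Ew^*=e_1$ by substitution. For $\lambda_k=q^{k-1}$, both $(E^\top\lambda)_k$ and $Qw_k^*$ are fixed positive multiples of $q^{k-1}(1,\sqrt{\kappa_f})$. So $\nabla h(w^*)=E^\top\lambda^*$ for a multiple $\lambda^*$ of $\lambda$. Note also that $\|\nabla h(w^*)\|^2=\kappa_f\|w^*\|^2$.

### D.2. Example graph

The Laplacian of a path on $3r$ vertices has eigenvalues $4\sin^2\frac{\pi j}{6r}$ for $0\le j<3r$. The ratio of its extreme nonzero eigenvalues is $\cot^2\frac\pi{6r}$, which equals $3$ for $r=1$ and is always at most $4r^2$.

Let $r$ and $l$ be the largest positive integers with $\cot^2\frac\pi{6r}\le\kappa_W$ and $\cot^2\frac\pi{6l}\le\kappa_C$. By maximality,

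$$
r+1\ge\tfrac12\sqrt{\kappa_W},\qquad l+1\ge\tfrac12\sqrt{\kappa_C}. \tag{9}
$$

The network is the path on $n=3r$ nodes, and $W$ is its Laplacian. The first $r$ nodes *own* the odd indices $k$, the last $r$ nodes own the even indices, and the middle nodes own none. Owners of consecutive indices are at distance at least $r+1$.

Let $O_i$ be the projector that keeps the terms of a sequence whose index is owned by node $i$. Then $\frac1n\sum_iO_i=\frac13I$.

### D.3. Example matrices

We distribute (6) over the network in three ways. In each, $\mu_f=1$ and $L_f=\kappa_f$.

**Instance $\mathrm I(\sigma)$: equal matrices.** Take $f_i=h$, $\widetilde C_i=E$ and $\tilde c_i=e_1$. The solution is $w^*$, and $\kappa_{\widetilde C}\le2/\sigma^2$ by (7).

**Instance $\mathrm S(\sigma)$: rows are distributed.** Take $f_i=h$, $\widetilde C_i=O_iE$ and $\tilde c_i=O_ie_1$. The solution is again $w^*$. Since $\frac1n\sum_i\widetilde C_i^\top\widetilde C_i=\frac13E^\top E$, (7) gives $\hat\kappa_{\widetilde C^\top}\le6/\sigma^2$.

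**Instance $\mathrm C(\sigma)$: blocks are distributed.** The private variable $x$ of each node contains $3l$ *copies* $x_{k,1},\dots,x_{k,3l}\in\mathbb R^2$ of every block $k$. With $x_{0,j}=0$, define

$$
\begin{gathered}
f_i(x)=\frac12\sum_{k,j}\langle x_{k,j},Qx_{k,j}\rangle,\qquad (C_ix)_{k,j}=x_{k,j+1}-x_{k,j}\ \ (1\le j<3l),\qquad c_i=0,\\
(\widehat Ex)_k=\sum_{j\le l}\langle a_+,x_{k,j}\rangle-\sum_{j>2l}\langle a_-,x_{k-1,j}\rangle,\qquad A_i=\widehat EO_i,\qquad b_i=l\,O_ie_1 .
\end{gathered}
$$

The matrix $C_i^\top C_i$ is a direct sum of Laplacians of paths on $3l$ vertices. So the condition number of $\mathbf C$ is at most the prescribed $\kappa_C$.

In a block $k$ owned by node $i$, the vector $A_i^\top\lambda$ equals $\lambda_ka_+$ on the first $l$ copies, zero on the middle $l$, and $-\lambda_{k+1}a_-$ on the last $l$. Its other blocks vanish. Projecting onto $\ker C_i$ replaces these $3l$ copies by their mean, which is $\frac13(E^\top\lambda)_k$. No node owns two consecutive indices, so

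$$
\|A_i^\top\lambda\|^2\le2l\|\lambda\|^2,\qquad
\frac1n\sum_i\|\mathbf P_{\ker C_i}A_i^\top\lambda\|^2=\frac l9\|E^\top\lambda\|^2\ge\frac{2l\sigma^2}9\|\lambda\|^2 .
$$

Hence $\tilde\kappa_{AC}\le9/\sigma^2$.

Let $x_i^*$ have all copies of block $k$ equal to $w_k^*$ if node $i$ owns $k$, and equal to zero otherwise. This point is feasible, since $C_ix_i^*=0$ and $\sum_iA_ix_i^*=rl\,Ew^*=\sum_ib_i$. It is optimal, since $\nabla f_i(x_i^*)=\mathbf P_{\ker C_i}A_i^\top(3\lambda^*)$ for every $i$.

**Initial error.** In all three instances, $\|\nabla F(\mathbf u^*)\|^2=\kappa_f\|\mathbf u^*\|^2$. In $\mathrm C(\sigma)$, subtracting $b_i$ from $A_ix_i^*$ just erases its first coordinate, so $\|\mathbf A\mathbf x^*-\mathbf b\|\le\|\mathbf A\mathbf x^*\|$. By (2), $R^2\le3\|\mathbf u^*\|^2$ for these instances and for their direct sums. We scale the right-hand sides of each instance so that $\|\mathbf u^*\|=1$.

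### D.4. Bounding accuracy

**Lemma D.1.** *Suppose that, on one of these instances, the output of an algorithm is nonzero in block $k+1$. Then the algorithm has used:*

1. *at least $k$ rounds of the $A$ oracle on $\mathrm C(\sigma)$, or of the $\widetilde C$ oracle on $\mathrm I(\sigma)$ and $\mathrm S(\sigma)$;*
2. *at least $k(r+1)$ communication rounds on $\mathrm S(\sigma)$ and $\mathrm C(\sigma)$;*
3. *at least $k(l+1)$ rounds of the $C$ oracle on $\mathrm C(\sigma)$;*
4. *at least $k$ gradient rounds if $\sigma=1$.*

*Proof.* A *cell* is one scalar coordinate of one vector type at one node. It is *active* once some stored vector is nonzero there. Each cell belongs to a position on the line

$$
\text{row }1,\quad\text{block }1,\quad\text{row }2,\quad\text{block }2,\quad\dots,
$$

where the residuals of $C_i$ belong to their block. Initially only cells in row $1$ are active.

All oracles of these instances are linear. A cell can therefore become active only in a round whose matrix has a nonzero entry linking it to a cell that was already active. Tracing back from the output gives a walk from row $1$ to block $k+1$ whose steps occur in distinct rounds.

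Only steps of the $A$ or $\widetilde C$ oracle change the position, and they move it to an adjacent one. This proves claim 1. It also shows that the walk *crosses* each intermediate position: it enters from the left, takes some steps there, and leaves to the right. Crossings of different positions have disjoint sets of interior steps. There are $k$ blocks and $k$ rows to cross.

On $\mathrm S(\sigma)$, a crossing of block $j$ starts at an owner of $j$ and ends at an owner of $j+1$. On $\mathrm C(\sigma)$, the same holds for a crossing of row $j+1$. Each such crossing needs at least $r+1$ communication steps, which proves claim 2.

On $\mathrm C(\sigma)$, a crossing of a block starts in one of the first $l$ copies and ends in one of the last $l$. Only steps of the $C$ oracle lead from one copy to another, and they connect only neighbouring copies. This proves claim 3.

If $\sigma=1$, then $a_+\perp a_-$, and we use their directions as the coordinate axes of every $\mathbb R^2$. A crossing of a block starts on the $a_+$ axis and ends on the $a_-$ axis. Inside a block only a gradient step can change the axis, which proves claim 4. ∎

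Now consider an $\varepsilon$-solution produced in finitely many rounds. It is nonzero because $\varepsilon<1$, and by Lemma D.1 it has a last nonzero block, say block $k+1$. By (8), the later blocks of $\mathbf u^*$ have total squared norm $q^{2(k+1)}$. Hence $q^{2(k+1)}\le\varepsilon$. Since

$$
\ln\frac1q\le\frac{2\sigma}{\sqrt{\kappa_f}-1}\le\frac{4\sigma}{\sqrt{\kappa_f}},
$$

we get $k+1\ge\frac{\sqrt{\kappa_f}}{8\sigma}\ln\frac1\varepsilon\ge2$ for $\varepsilon\le e^{-8}$. Therefore

$$
k\ge\frac{\sqrt{\kappa_f}}{16\,\sigma}\ln\frac1\varepsilon. \tag{10}
$$

Finally, from the prescribed numbers put $\sigma_1^2=9/\hat\kappa_{\widetilde C^\top}$, $\sigma_2^2=9/\tilde\kappa_{AC}$ and $\sigma_3^2=9/\kappa_{\widetilde C}$. For the four rows of Table 1 take, respectively, the following direct sums on the same network:

$$
\mathrm S(\sigma_1)\oplus\mathrm S(1),\qquad
\mathrm C(\sigma_2)\oplus\mathrm C(1),\qquad
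\mathrm C(\sigma_2)\oplus\mathrm C(1)\oplus\mathrm S(\sigma_1),\qquad
\mathrm C(\sigma_2)\oplus\mathrm C(1)\oplus\mathrm I(\sigma_3).
$$

The upper spectral bounds in Section D.3 do not depend on $\sigma$, and the lower ones increase with $\sigma$. So these sums respect the prescribed condition numbers. Each has at most three summands, so $R^2\le9$.

No oracle links different summands, and an $\varepsilon$-solution of a sum is an $\varepsilon$-solution of each summand. Applying Lemma D.1, (9) and (10) to each summand gives every entry of Table 1. For the communication entry of the third row we use the larger of the two resulting bounds, which is at least half their sum. ∎
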